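\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Rem}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof:}\ }{\hspace*{\fill}\rule{1.8mm}{2.5mm}\par\medskip}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{\textbf{Convex Order Bounds for Randomized Load Balancing Models with General Arrivals and General Service Times}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether joining the shortest of $d$ sampled queues can be worse than joining a random queue. We consider $n$ identical first-come-first-served servers, initially empty, with i.i.d.\ service times. Suppose that ties go to the server whose current service began first. We prove that, for every $n$ and $d$, every exogenous arrival process and every service time distribution, the length of a uniformly chosen queue at any time is smaller in the increasing convex order than under random routing. In particular, sampling does not increase the expected total sojourn time. For Poisson arrivals and load below one, the time-averaged queue length distribution is stochastically bounded by the stationary M/G/1 distribution. When ties are broken at random, we prove the two queue length comparisons up to an error which vanishes as $n\to\infty$, for fixed $d$, finite mean service time, and Markovian arrival processes whose rates are proportional to $n$. For random ties, two choices and Poisson arrivals, we also prove the Pollaczek--Khinchine upper bound on the mean wait for every $n$.
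\end{abstract}

\section{Introduction}

In the supermarket model, each arriving customer inspects $d$ of $n$ queues and joins the shortest one inspected. Its benefit is measured against random routing, which is the case $d=1$. For Poisson arrivals and exponential service times at load $\rho<1$, Vvedenskaya, Dobrushin and Karpelevich \cite{VDK} and Mitzenmacher \cite{Mit} showed that the geometric tail $\rho^k$ of random routing becomes $\rho^{(d^k-1)/(d-1)}$ as $n\to\infty$. For finite $n$, a coupling of Turner \cite{Tur} shows in the same setting that more choices reduce the queue lengths in the increasing convex order. Azar, Broder, Karlin and Upfal \cite{ABKU} gave the corresponding majorization argument for balls and bins.

For other service times, comparisons with random routing have come from optimality theorems. Winston \cite{Win} proved that the shortest queue is optimal for exponential service times. Weber \cite{Web} treated nondecreasing hazard rates, and Koole, Sparaggis and Towsley \cite{KST} treated two queues with increasing likelihood ratio service times. Routing to the least workload is optimal for general service times, see Daley \cite{Dal}, but queue lengths do not reveal workloads. A short queue may hold more work than a long one, and Whitt \cite{Whi} showed that the shortest queue is not optimal in general. Using a specially constructed service discipline, Bramson \cite{Bra} even found shortest queue networks whose workloads are much larger than under random routing.

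For general service times, Bramson \cite{Bra} also proved stability and tail bounds which are uniform in $n$. Bramson, Lu and Prabhakar \cite{BLP1} proved asymptotic independence of first-come-first-served (FCFS) queues for decreasing hazard rates and for small loads. Assuming such independence, they found the decay rates of the limiting tails in \cite{BLP2}. These results do not say whether sampling helps at a given load in a given finite system.

Li and Lui \cite{LL} formulated the supermarket model with a Markovian arrival process (MAP) and phase-type (PH) service times. Before their Lemma 1 they assert, by analogy with \cite{Win,Web} and without proof, that the model is dominated by the system with $d=1$. A PH distribution need not have a monotone hazard rate, so those arguments do not apply. This leaves a basic question: \emph{with FCFS servers, can bursty arrivals and irregular service times make $d$ choices worse than one?} We have not found an answer for general service times in the literature, even for Poisson arrivals and two servers. We use the model of \cite{LL}, but none of its equations or results.

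We make three contributions, all for initially empty systems.

The first is an exact comparison when ties go to the server whose current service began first. For every $n$ and $d$, every exogenous arrival process and every service time distribution, a typical queue is at every time smaller in the increasing convex order than under random routing (Theorem \ref{T:icx}). The proof rests on one observation. A server which has just begun a service receives, during that service, no more customers in distribution than a server which loses all ties in a system without departures. The expected cost of the latter server is a discrete gradient, and so these costs telescope over successive services.

The second is a bound in the usual stochastic order. With the same tie rule, Poisson arrivals and $\rho<1$, the time-averaged fraction of queues with at least $k$ customers never exceeds the stationary M/G/1 tail (Theorem \ref{T:MG1}).

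The third concerns ties broken at random, as in \cite{LL}. For fixed $d$ and finite mean service time, both comparisons hold for the MAP input of \cite{LL} up to an error which tends to zero as $n\to\infty$ (Theorems \ref{T:rand} and \ref{T:MAP}). Asymptotic independence is not assumed. For two choices and Poisson arrivals, the Pollaczek--Khinchine formula bounds the mean wait for every $n$ (Theorem \ref{T:two}). We do not prove the exact convex comparison for random ties.

Section 2 describes the model, and Section 3 studies the system without departures. Section 4 proves the convex comparison, and Section 5 derives the M/G/1 bound. Section 6 treats random ties. Section 7 states two open questions.

\section{Supermarket Model Description}

In this section, we describe the model and the two tie rules, and fix the notation.

There are $n\geq2$ identical FCFS servers, all empty at times $t\leq0$. The service times are i.i.d.\ with an arbitrary distribution $G$ on $(0,\infty)$. We write $\overline G(x)=G((x,\infty))$, and $S$ denotes a variable with distribution $G$ which is independent of the whole system.

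Customers arrive at positive times, finitely many in each bounded interval, and $A(u,t]$ is the number of arrivals in $(u,t]$. Batches are allowed. The arrival process is \emph{exogenous}: it is independent of the service times and of the randomness used for routing.

Each customer independently draws a nonempty set $\Sigma\subseteq\{1,\ldots,n\}$ of at most $d$ servers, and joins a server in $\Sigma$ with the fewest customers. We assume only that the common distribution of these sets is invariant under permutations of the servers, and we may take $d\leq n$. This covers sampling with or without replacement, and joining the shortest of all $n$ queues. Ties are broken by one of the following rules.

\textbf{Seniority rule:} among tied busy servers, choose the one whose current service began first. Among idle servers, choose uniformly at random.

\textbf{Random rule:} choose uniformly at random among the tied servers.

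Let $Q_j(t)$ be the number of customers at server $j$, including the one in service, after all events at time $t$. Let $q_j(t)=(Q_j(t)-1)^+$ be the number waiting, and $q(t)=(q_1(t),\ldots,q_n(t))$. We write
\[
L(t)=Q_I(t),
\]
where $I$ is an independent uniformly chosen server. Let $L^0(t)$ be the same quantity under random routing ($d=1$) of the same arrival process. In \cite{LL}, the input is a MAP with descriptor $(nC,nD)$ and $G$ is of phase type. In that case $L^0$ is a MAP/PH/1 queue whose input has descriptor $(nC+(n-1)D,D)$.

Most proofs are carried out for fixed arrival times, with the following conventions. An \emph{event} is an arrival or a departure. Simultaneous events are processed one at a time: departures first, in order of server index, and then arrivals. This order also decides which service began first. An event is a \emph{start} if a service begins at it, that is, if it is an arrival to an idle server or a departure which leaves its server nonempty.

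Routing does not use the service times of waiting customers, so we may draw each service time when that service begins. Let $\mathcal F_\nu$ be generated by the first $\nu$ events together with the full lengths of the services begun at them. The time and the type of event $\nu+1$ are $\mathcal F_\nu$-measurable. Its sample, and the length of any service begun at it, are drawn afresh. The number of events up to time $t$ is therefore a stopping time, and it is at most $2A(0,t]$.

Finally, $e_j$ is the $j$th unit vector, $\nabla f(x)=f(x+1)-f(x)$ and $\nabla_i\Psi(y)=\Psi(y+e_i)-\Psi(y)$. We write $\Bin(m,p)$ for a binomial variable which, given its parameters, is independent of everything else.

\section{The System without Departures}

In this section, we bound the growth of a queue during one service by means of a system in which nobody departs.

Fix a nondecreasing convex function $f$ on $\mathbb Z_+$. For $y\in\mathbb Z_+^n$, define
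\[
\Psi_0(y)=\sum_{j=1}^nf(y_j),\qquad \Psi_{m+1}(y)=E\,\Psi_m(y+e_J),
\]
where $J\in\Sigma$ minimizes $y$ on a fresh sample $\Sigma$. By induction, each $\Psi_m$ is symmetric. The choice of minimizer is irrelevant, since two minimizers give vectors which differ by a transposition.

Call a minimizer $J$ \emph{$i$-last} if $J=i$ only when $i$ is the only minimizer in $\Sigma$. The next lemma follows the discrepancy between two coupled systems, in the manner of a second-class particle; see Liggett \cite{Lig} for this device.

\begin{Lem}\label{L:frozen}
For all $m\geq0$, $y\in\mathbb Z_+^n$ and $1\leq i\leq n$:

(a) If $J$ is always an $i$-last minimizer of $y$ on $\Sigma$, then
\[
\nabla_i\Psi_{m+1}(y)=E\,\nabla_i\Psi_m(y+e_J).
\]

(b) The function $\nabla_i\Psi_m$ is nondecreasing in every coordinate.

(c) $\Psi_m(y)\leq\sum_jEf(y_j+\Bin(m,1/n))$, with equality for $d=1$.
\end{Lem}

\begin{proof}
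(a) The index $J$ also minimizes $y+e_i$ on $\Sigma$. This is clear if $J\neq i$. If $J=i$, then $y_i+1\leq y_j$ for all other $j\in\Sigma$. Thus the same $J$ may be used in the definitions of $\Psi_{m+1}(y+e_i)$ and $\Psi_{m+1}(y)$, and we subtract.

(b) For $m=0$ this is the convexity of $f$. Let $J(y)$ be the minimizer selected by a fixed priority order in which $i$ comes last. We claim that, for a common sample,
\[
y\leq y'\quad\Longrightarrow\quad y+e_{J(y)}\leq y'+e_{J(y')}.
\]
Only the coordinate $J=J(y)$ needs checking. If $y_J<y'_J$, the inequality holds. If $y_J=y'_J$, then $J(y')=J$, because no competitor of $J$ has decreased. Now use (a) and induction.

(c) The function $g_m(x)=Ef(x+\Bin(m,1/n))$ is convex. A uniformly chosen element $J'$ of $\Sigma$ is uniform on $\{1,\ldots,n\}$, and $y_J\leq y_{J'}$. By induction,
\[
\Psi_{m+1}(y)\leq\sum_jg_m(y_j)+E\nabla g_m(y_J)
\leq\sum_j\Big[g_m(y_j)+\frac1n\nabla g_m(y_j)\Big]=\sum_jg_{m+1}(y_j).
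\]
For $d=1$ both steps are equalities.
\end{proof}

We return to the supermarket model. The following lemma is the only place where the seniority rule is used.

\begin{Lem}\label{L:stuck}
Fix the arrival times and $t>0$, and use the seniority rule. Suppose that event $\nu$ occurs by time $t$ and starts a service at server $i$ which lasts beyond $t$. Let $q^\nu$ be the waiting vector just after this event, and let $m_\nu$ be the number of arrivals still to come by time $t$. Then
\[
E\big[\nabla f(q_i(t))\mid\mathcal F_\nu\big]\leq\nabla_i\Psi_{m_\nu}(q^\nu),
\]
with equality for $d=1$.
\end{Lem}

\begin{proof}
From event $\nu$ on, call a server \emph{old} as long as it is working on a service begun at or before event $\nu$. Server $i$ stays old through time $t$, and its service began last among the old servers. Put
\[
y_j=Q_j-1\{j\text{ is old}\}.
\]
Just after event $\nu$ we have $y=q^\nu$, and at time $t$ we have $y_i=q_i(t)$.

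A departure from an old server leaves $y$ unchanged, since that server ceases to be old. Any other departure decreases one coordinate of $y$.

An arrival to server $J$ changes $y$ to $y+e_J$. We check that $J$ is an $i$-last minimizer of $y$ on $\Sigma$. Let $j\in\Sigma$ and $j\neq J$.

Case one: $Q_j>Q_J$, or $j$ is not old. Then $y_j\geq Q_J\geq y_J$, and the last inequality is strict if $J=i$.

Case two: $Q_j=Q_J$ and $j$ is old. Both servers are busy, and by the seniority rule the service at $J$ began before the service at $j$. Hence $J$ is old, $J\neq i$ and $y_J=y_j$.

Let $m$ be the current number of arrivals still to come by time $t$. By Lemma \ref{L:frozen}(a) and (b), $\nabla_i\Psi_m(y)$ is a supermartingale along the events up to time $t$. Its final value is $\nabla f(q_i(t))$, which proves the inequality. For $d=1$, Lemma \ref{L:frozen}(c) shows that $\nabla_i\Psi_m(y)$ depends on $y$ only through $y_i$. Departures do not change it, so it is a martingale.
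\end{proof}

\section{Convex Comparison with Random Routing}

In this section, we sum Lemma \ref{L:stuck} over all starts. This gives a recursive inequality for $L(t)$ which is an equality under random routing. We then iterate it.

Given the arrival times and $S$, let $B_t=\Bin(A(t-S,t],1/n)$.

\begin{Pro}\label{P:rec}
Fix the arrival times and use the seniority rule. For every $t>0$ and every nondecreasing convex $f$,
\begin{equation}\label{rec}
Ef(L(t))\leq Ef\big((L(t-S)-1)^++B_t\big).
\end{equation}
For $L^0$, equality holds.
\end{Pro}

\begin{proof}
Consider the events up to time $t$. Let $s_\nu$ be the time of event $\nu$, and define $q^\nu$ and $m_\nu$ as in Lemma \ref{L:stuck}. If event $\nu$ is a start at server $i$, put $\xi_\nu=\nabla_i\Psi_{m_\nu}(q^\nu)$. Otherwise put $\xi_\nu=0$.

A busy server has $f(Q_j)=f(q_j)+\nabla f(q_j)$, and an idle server has $f(Q_j)=f(q_j)$. The servers busy at time $t$ correspond one to one to the starts whose services last beyond $t$. The length of the service begun at event $\nu$ is drawn independently of $(s_\nu,\xi_\nu)$. Lemma \ref{L:stuck} therefore gives
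\begin{equation}\label{starts}
E\sum_jf(Q_j(t))-E\Psi_0(q(t))\leq E\sum_\nu\overline G(t-s_\nu)\xi_\nu
=\int E\sum_{\nu:\,s_\nu>t-s}\xi_\nu\;G(ds).
\end{equation}

Next we show that
\[
\Psi_{m_\nu}(q^\nu)+\xi_1+\cdots+\xi_\nu
\]
is a martingale. Write $q=q^{\nu-1}$ and $m=m_\nu$.

If event $\nu$ is a departure without a start, nothing changes. If it is a departure with a start at $i$, then $q^\nu=q-e_i$ and $\Psi_m(q^\nu)+\xi_\nu=\Psi_m(q)$, so again nothing changes.

If event $\nu$ is an arrival to $J$, then
\[
\Psi_m(q^\nu)+\xi_\nu=\Psi_m(q+e_J).
\]
Indeed, for busy $J$ we have $q^\nu=q+e_J$ and $\xi_\nu=0$, while for idle $J$ we have $q^\nu=q$ and $\xi_\nu=\nabla_J\Psi_m(q)$. Since $J$ minimizes $Q$ on $\Sigma$, it also minimizes $q$. The conditional expectation is thus $\Psi_{m+1}(q)$, and $m+1=m_{\nu-1}$.

Optional stopping at the times $t-s$ and $t$ gives
\[
E\sum_{\nu:\,s_\nu>t-s}\xi_\nu=E\Psi_{A(t-s,t]}(q(t-s))-E\Psi_0(q(t)).
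\]
Substituting in (\ref{starts}), we obtain
\[
E\sum_jf(Q_j(t))\leq\int E\Psi_{A(t-s,t]}(q(t-s))\,G(ds).
\]
Now apply Lemma \ref{L:frozen}(c) and divide by $n$. For $d=1$ every step is an equality.
\end{proof}

\begin{Rem}
Relation (\ref{rec}) has the form of Kendall's recursion \cite{Ken} for the M/G/1 queue at departure epochs. Here it relates a fixed time $t$ to the independent random time $t-S$, and it holds for any arrival times.
\end{Rem}

For fixed arrival times, put
\[
\delta(t)=\sup_{k\in\mathbb Z_+}\big[E(L(t)-k)^+-E(L^0(t)-k)^+\big]^+.
\]
Then $\delta(t)=0$ for $t\leq0$, and $\delta(t)\leq A(0,t]/n$ for $t>0$. We allow an error term in the next lemma, for use in Section 6.

\begin{Lem}\label{L:iter}
Fix the arrival times and $t>0$, and use either tie rule. Suppose that $\varepsilon(t)\geq0$ and that, for all $k\in\mathbb Z_+$,
\begin{equation}\label{receps}
E(L(t)-k)^+\leq E\big((L(t-S)-1)^++B_t-k\big)^++\varepsilon(t).
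\end{equation}
Then $\delta(t)\leq E\delta(t-S)+\varepsilon(t)$.
\end{Lem}

\begin{proof}
Given $S=s$, the function $g(x)=E((x-1)^++B_t-k)^+$ is nondecreasing and convex, with increments at most one. Hence
\[
g(x)=g(0)+\sum_{l\geq0}c_l(x-l)^+,\qquad c_l\geq0,\quad\sum_lc_l\leq1.
\]
It follows that $Eg(L(t-s))-Eg(L^0(t-s))\leq\delta(t-s)$. Now subtract from (\ref{receps}) the equality for $L^0$ in Proposition \ref{P:rec}.
\end{proof}

Combining these steps gives the main result.

\begin{The}\label{T:icx}
Use the seniority rule. For every $n$ and $d$, every exogenous arrival process, every service time distribution and every $t$,
\[
Ef(L(t))\leq Ef(L^0(t))\qquad\text{for all nondecreasing convex }f.
\]
The inequality also holds conditionally on the arrival process.
\end{The}

\begin{proof}
Fix the arrival times. By Proposition \ref{P:rec} and Lemma \ref{L:iter}, $\delta(t)\leq E\delta(t-S)$ for all $t$. Let $S_1,S_2,\ldots$ be independent copies of $S$. For $t>0$, iteration gives
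\[
\delta(t)\leq\frac{A(0,t]}{n}\,P(S_1+\cdots+S_r\leq t)\longrightarrow0\qquad(r\to\infty).
\]
Thus $\delta(t)=0$. Every nondecreasing convex $f$ on $\mathbb Z_+$ is a constant plus a nonnegative combination of the functions $(x-k)^+$, so the conditional inequality follows. Finally, average over the arrival process.
\end{proof}

\begin{Cor}\label{C:soj}
Under the assumptions of Theorem \ref{T:icx}, for every $T$ the expected total sojourn time of the customers who arrive in $(0,T]$ is at most its value under random routing.
\end{Cor}

\begin{proof}
Delete the arrivals after $T$. Under FCFS, this does not change the joint distribution of the earlier sojourn times. Their expected sum is then $n\int_0^\infty EL(t)\,dt$, and we apply Theorem \ref{T:icx} with $f(x)=x$.
\end{proof}

Two examples with unit service times show the limits of these statements.

\textbf{Example one:} Let $n=2$, let both queues be inspected, and let two customers arrive together. Just afterwards $P(L\geq1)=1$, while $P(L^0\geq1)=3/4$. So Theorem \ref{T:icx} does not hold for the usual stochastic order.

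\textbf{Example two:} Let $m$ customers arrive together. Under any routing, their total sojourn time is at least $m^2/(2n)$. Under random routing its mean is $m+m(m-1)/(2n)$. Letting $m\to\infty$ shows that Corollary \ref{C:soj} cannot be improved by a constant factor, for any $n$ and $d$.

\section{An M/G/1 Upper Bound}

In this section, we show that for Poisson arrivals, averaging over time turns (\ref{rec}) into a bound in the usual stochastic order.

Let $\rho=\lambda E[S]<1$. Given $S$, let $N$ be Poisson with mean $\lambda S$, independently of the system. Let $L^*$ be the stationary queue length of the M/G/1 queue with arrival rate $\lambda$, taken independent of $N$. We use the classical facts (see \cite{Asm}) that $P(L^*\geq1)=\rho$ and that $L^*$ has the same distribution as $(L^*-1)^++N$. Write
\[
\pi_k^*=P(L^*\geq k),\qquad \pi_k(n,T)=\frac1T\int_0^TP(L(t)\geq k)\,dt.
\]
Thus $\pi_k(n,T)$ is the expected fraction of queues with at least $k$ customers, averaged over $[0,T]$.

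\begin{Lem}\label{L:ren}
Suppose that $EL(t)$ is locally bounded, that $\varepsilon\geq0$, and that for all $t>0$ and $k\in\mathbb Z_+$,
\begin{equation}\label{recN}
E(L(t)-k)^+\leq E\big((L(t-S)-1)^++N-k\big)^++\varepsilon.
\end{equation}
Then $\pi_k(n,T)\leq\pi_k^*+\varepsilon/(1-\rho)$ for all $k\geq1$ and $T>0$.
\end{Lem}

\begin{proof}
Put $\ell(t)=(L(t)-1)^+$. Then (\ref{recN}) reads
\[
P(L(t)>k)+E(\ell(t)-k)^+\leq E(\ell(t-S)-k)^++E\sum_{l=1}^N1\{\ell(t-S)\geq k+1-l\}+\varepsilon.
\]
If $\varphi\geq0$ vanishes on $(-\infty,0]$, then $\int_0^T\varphi(t-s)\,dt\leq\int_0^T\varphi(t)\,dt$ for $s>0$. We average over $[0,T]$ and apply this to $\varphi(t)=E(\ell(t)-k)^+$, and to $\varphi(t)=P(\ell(t)\geq j)$ for $j\geq1$. With $v_k=\pi_{k+1}(n,T)$ and $b_l=P(N\geq l)$, we obtain
\begin{equation}\label{ren}
v_k\leq\sum_{l=1}^kb_lv_{k+1-l}+\sum_{l>k}b_l+\varepsilon,\qquad k\geq0.
\end{equation}

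Let $v_k^*=\pi_{k+1}^*$ and $\ell^*=(L^*-1)^+$. Subtracting $E\min(\ell^*,k)$ from both sides of $E\min(L^*,k)=E\min(\ell^*+N,k)$ gives
\[
\rho-v_k^*=\sum_{l=1}^kb_l(1-v_{k+1-l}^*).
\]
Since $\sum_lb_l=\rho$, the sequence $v^*$ satisfies (\ref{ren}) with equality and $\varepsilon=0$. Therefore $\theta=\sup_k(v_k-v_k^*)^+\leq1$ satisfies $\theta\leq\rho\theta+\varepsilon$.
\end{proof}

\begin{The}\label{T:MG1}
Use the seniority rule, and let the arrivals be Poisson with rate $n\lambda$, where $\rho<1$. Then for every $n$, $d$, $T$ and $k$,
\[
\pi_k(n,T)\leq\pi_k^*.
\]
\end{The}

\begin{proof}
Average (\ref{rec}) over the arrival process. Given $S=s$, the variable $B_t$ is independent of $L(t-s)$ and is Poisson with mean $\lambda\min(s,t)\leq\lambda s$. So (\ref{recN}) holds with $\varepsilon=0$.
\end{proof}

\begin{Rem}
The bound passes to the limit $T\to\infty$, and hence to the stationary distribution whenever the system is ergodic. It also bounds the longest queue, which is the quantity named in the assertion of \cite{LL}. Under the assumptions of Theorem \ref{T:MG1}, the time-averaged probability that some queue has at least $k$ customers is at most
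\[
\min(1,n\pi_k^*)\leq\frac{1-(1-\pi_k^*)^n}{1-\exp(-1)}.
\]
This is at most $1.6$ times the corresponding probability for $n$ independent stationary M/G/1 queues.
\end{Rem}

\section{Random Tie-Breaking}

In this section, we use the random rule. A server which has just begun a service may now win a tie against an older one, and the proof of Lemma \ref{L:stuck} fails. We give two substitutes, one for many servers and one for two choices.

\subsection{Many servers}

Let $P_j$ be the probability that an arrival joins server $j$, given the current queue lengths. Then
\begin{equation}\label{Pj}
P_j\leq\frac dn,\qquad\text{and}\qquad P_i\geq P_j\ \text{ whenever }Q_i\leq Q_j.
\end{equation}
The first bound holds because $P(j\in\Sigma)\leq d/n$. The second follows by exchanging $i$ and $j$ in the sample. Write $\gamma(s)=P(S\geq s)$, which is positive for $G$-almost every $s$.

\begin{Pro}\label{P:rand}
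Fix the arrival times and use the random rule. Then (\ref{receps}) holds with
\[
\varepsilon(t)=d\int a\min\Big\{1,\frac{\sqrt{1+2a}}{\gamma(s)\sqrt n}\Big\}\,G(ds),
\qquad\text{where }a=\frac{A(t-s,t]}{n}.
\]
\end{Pro}

\begin{proof}
\emph{Step one: weights.} Fix $s$ with $\gamma=\gamma(s)>0$, and consider the events in $(t-s,t]$. Give server $j$ the weight $w_j=1/\overline G(t-u)$ if its current service began at a time $u\in(t-s,t]$ and lasts beyond $t$. Otherwise put $w_j=0$. The weight drawn at a start lies in $[0,1/\gamma]$ and has conditional mean one. A server with a nonzero weight keeps it, and has no departure, through time $t$.

For $k\geq0$, define
\[
Z_k=\frac1n\sum_j\big[(q_j-k)^++w_j1\{q_j\geq k\}\big],\qquad
z_k=\frac1n\sum_jE'\big(q_j(t-s)+\Bin(l,1/n)-k\big)^+.
\]
Here $l$ is the number of arrivals so far in $(t-s,t]$, and $E'$ averages over the binomial variable only.

At time $t$, the integral of $w_j$ with respect to $G(ds)$ is almost surely one if $j$ is busy, and zero if $j$ is idle. Hence $\int EZ_k(t)\,G(ds)$ is the left side of (\ref{receps}). Also, $\int Ez_k(t)\,G(ds)$ is the first term on its right side. It suffices to prove
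\begin{equation}\label{goal}
E[Z_k(t)-z_k(t)]\leq da\min\Big\{1,\frac{\sqrt{1+2a}}{\gamma\sqrt n}\Big\}.
\end{equation}

\emph{Step two: drifts.} For $k\geq1$, put
\[
X_k=Z_{k-1}-Z_k=\frac1n\sum_j\big[1\{q_j\geq k\}+w_j1\{q_j=k-1\}\big],\qquad x_k=z_{k-1}-z_k\in[0,1].
\]
A departure with a start at $j$ changes $Z_k$ by $(w_j-1)1\{q_j\geq k\}/n$, in terms of the new values. This has conditional mean zero. Other departures do not change $Z_k$.

At an arrival, $z_0$ increases by $1/n$, and so does $Z_0$ in conditional mean. For $k\geq1$, $z_k$ increases by $x_k/n$, while $Z_k$ increases in conditional mean by $F_k/n$, where
\[
F_k=\sum_jP_j\big[1\{q_j\geq k\}+w_j1\{q_j=k-1\}\big].
\]

Let $h$ be the fraction of servers with $Q_j>k$, and suppose that $h<1$. Let $c$ be the average of $nP_j$ over the servers with $Q_j\leq k$. By (\ref{Pj}) we have $1\leq c\leq d$, and $nP_j\leq c$ when $Q_j=k$. Every server with $w_j>0$ and $q_j=k-1$ has $Q_j=k$. Therefore
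\[
F_k\leq1-c(1-h)+c(X_k-h)=1-c(1-X_k).
\]
If $h=1$, then $F_k=X_k=1$ and the same bound holds with $c=1$. Since $c\geq1$ and $x_k\leq1$, it follows that
\begin{equation}\label{flux}
F_k-x_k\leq c(X_k-x_k).
\end{equation}

\emph{Step three: a maximum principle.} Take the Doob decomposition $Z_k-z_k=M_k+H_k$ along the events, with $M_k$ a martingale and $H_k$ predictable, both zero at time $t-s$. Then $H_0=0$, and $H_k$ changes only at arrivals. For $k\geq1$ let $Y_k=M_{k-1}-M_k$, which is the martingale part of $X_k$. By (\ref{flux}), the value of $H_k$ after an arrival is at most
\[
\Big(1-\frac cn\Big)H_k+\frac cnH_{k-1}+\frac cnY_k,
\]
evaluated before that arrival. As $c\leq d\leq n$, an arrival increases $\sup_kH_k$ by at most $(d/n)\|Y\|_2$.

Server $j$ contributes to $n(X_1,X_2,\ldots)$ the vector $(1,\ldots,1,w_j,0,\ldots)$ with $q_j$ ones. An arrival changes this vector by a squared norm of at most $2/\gamma^2$. A departure with a start changes it by the squared norm $(w_j-1)^2$, whose conditional mean is at most that of $w_j^2$. There are $na$ arrivals, and at most $n$ starts have a nonzero weight. By orthogonality of martingale increments, just before any of these arrivals,
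\[
E\|Y\|_2^2\leq\frac{2na+n}{n^2\gamma^2}=\frac{1+2a}{n\gamma^2}.
\]
Summing over the arrivals gives $EH_k(t)\leq da\sqrt{1+2a}/(\gamma\sqrt n)$. This is the second bound in (\ref{goal}).

\emph{Step four: a bound without $\gamma$.} By (\ref{Pj}), $F_k\leq dX_k$. So the expected value $\zeta_k(l)$ of $Z_k$ after $l$ arrivals satisfies
\[
\zeta_k(l+1)\leq\Big(1-\frac dn\Big)\zeta_k(l)+\frac dn\zeta_{k-1}(l)\quad(k\geq1),\qquad
\zeta_0(l+1)\leq\zeta_0(l)+\frac dn.
\]
By induction,
\[
\zeta_k(l)\leq\frac1n\sum_jE\big(q_j(t-s)+\Bin(l,d/n)-k\big)^+\leq\zeta_k(0)+\frac{dl}{n}.
\]
Departures do not change the expected value of $Z_k$, and $\zeta_k(0)\leq Ez_k(t)$. Taking $l=na$ gives the first bound in (\ref{goal}).
\end{proof}

\begin{The}\label{T:rand}
Use the random rule, and let $E[S]<\infty$. Suppose that for some $K\geq1$,
\begin{equation}\label{mom}
E\big[A(t-s,t]^2\big]\leq n^2K^2(1+s)^2\qquad\text{for all }s,t>0.
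\end{equation}
Put $U(t)=\sum_{r\geq0}P(S_1+\cdots+S_r\leq t)$ and
\[
\varepsilon_n=dK\,E\Big[(1+S)\min\Big\{1,\frac{\sqrt{3K(1+S)}}{\gamma(S)\sqrt n}\Big\}\Big].
\]
Then for all $t>0$ and $k\in\mathbb Z_+$,
\[
E(L(t)-k)^+\leq E(L^0(t)-k)^++\varepsilon_nU(t).
\]
For fixed $d$, $K$ and $G$, we have $\varepsilon_n\to0$ as $n\to\infty$.
\end{The}

\begin{proof}
Let $b=K(1+s)\geq1$. By (\ref{mom}) and the Cauchy--Schwarz inequality, $E[a]\leq b$ and $E[a\sqrt{1+2a}]\leq b\sqrt{3b}$. So the error in Proposition \ref{P:rand} has mean at most $\varepsilon_n$.

Let $\overline\delta(t)$ be the mean of $\delta(t)$ over the arrival process. It is locally bounded and vanishes for $t\leq0$. Lemma \ref{L:iter} gives $\overline\delta(t)\leq E\overline\delta(t-S)+\varepsilon_n$, and iteration gives $\overline\delta(t)\leq\varepsilon_nU(t)$. Finally, $\varepsilon_n\to0$ by dominated convergence.
\end{proof}

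For the model of \cite{LL}, we obtain a bound which is uniform in the time horizon.

\begin{The}\label{T:MAP}
Use the random rule with $d$ and $G$ fixed. Let the input be a MAP with irreducible descriptor $(nC,nD)$, stationary initial phase and mean rate $n\lambda$, where $C$ and $D$ are fixed and $\rho=\lambda E[S]<1$. Then
\[
\limsup_{n\to\infty}\ \sup_{T>0}\ \sup_{k\geq1}\ \big[\pi_k(n,T)-\pi_k^*\big]\leq0.
\]
\end{The}

\begin{proof}
Let $\Lambda$ be the largest row sum of $D$. The input is dominated by a Poisson process of rate $n\Lambda$, so (\ref{mom}) holds with $K=\max(1,\Lambda)$.

Condition on the arrival process and on $S=s$. Then $B_t$ is smaller in the convex order than a Poisson variable with mean $a=A(t-s,t]/n$. Changing this mean to $\lambda s$ lowers the right side of (\ref{receps}) by at most $(a-\lambda s)^+$. After averaging, Proposition \ref{P:rand} gives (\ref{recN}) with $\varepsilon=\varepsilon_n+\eta_n$, where
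\[
\eta_n=\int E\Big(\frac{A_1(0,ns]}{n}-\lambda s\Big)^+G(ds)
\]
and $A_1$ is the stationary MAP with descriptor $(C,D)$. The integrand is at most $\lambda s$, and it tends to zero by the $L^1$ ergodic theorem. Thus $\eta_n\to0$, and Lemma \ref{L:ren} completes the proof.
\end{proof}

\begin{Rem}
Suppose that in this model $P(L(t)\geq k)$ converges to $\pi_k$ as $n\to\infty$ and $t\to\infty$, in either order. Then Theorem \ref{T:MAP} gives $\pi_k\leq\pi_k^*$. Thus a fixed point reached from the empty state lies below the M/G/1 tail at every level, whatever the MAP and the service time distribution.
\end{Rem}

\subsection{Two choices}

For two choices and Poisson arrivals, we can remove the error from the bound on the mean wait. Let $W(t)$ be the expected waiting time of a customer who arrives at time $t$. The proof combines the classical balance equation for the squared workload (see Brumelle \cite{Bru}) with the balance equation for products of two workloads.

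\begin{The}\label{T:two}
Use the random rule with $d\leq2$. Let the arrivals be Poisson with rate $n\lambda$, and let $\rho<1$ and $E[S^2]<\infty$. Then for every $n\geq2$ and $T>0$,
\[
\frac1T\int_0^TW(t)\,dt\leq\frac{\lambda E[S^2]}{2(1-\rho)}.
\]
\end{The}

\begin{proof}
Attach the service times to the customers on arrival. Let $V_j$ be the workload of server $j$, and let $R_j$ be its residual service time, with $R_j=0$ if it is idle. Put $r=\lambda E[S^2]/2$ and
\[
v(t)=\frac1n\sum_jEV_j(t),\qquad
\kappa(t)=\frac1{n(n-1)}\sum_{i\neq j}E\big[V_i(t)1\{Q_j(t)>0\}\big].
\]
A bar denotes the average over $[0,T]$. The nonnegative processes
\[
\frac1{2n}\sum_jV_j^2\qquad\text{and}\qquad\frac1{n(n-1)}\sum_{i<j}V_iV_j
\]
start at zero. They are integrable, because the work arriving by time $T$ has a finite second moment. Their expected drifts are $-v+\rho W+r$ and $-\kappa+\rho(nv-W)/(n-1)$, respectively. Hence
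\begin{equation}\label{bal}
\overline v\leq\rho\overline W+r,\qquad
\overline\kappa\leq\rho\overline v+\frac{\rho(\overline v-\overline W)}{n-1}.
\end{equation}

Given the queue lengths and the residual service times, $V_j$ has mean $\widehat V_j=R_j+q_jE[S]$. Suppose that a customer samples two distinct servers $i$ and $j$, and joins $J$. If either is idle, then $\widehat V_J=0$. Otherwise $q_J\leq(q_i+q_j)/2$ and $R_J\leq R_i+R_j$. In both cases
\[
\widehat V_J\leq\frac12\big(\widehat V_i1\{Q_j>0\}+\widehat V_j1\{Q_i>0\}+R_i+R_j\big).
\]
A customer with service time $\sigma$ contributes at most $\sigma^2/2$ to $\int_0^T\sum_jR_j\,dt$. So the time average of $n^{-1}\sum_jER_j$ is at most $r$. With $\beta=P(|\Sigma|=2)$, we obtain
\begin{equation}\label{wait}
\overline W\leq(1-\beta)\overline v+\beta(\overline\kappa+r).
\end{equation}

Suppose that $\overline W>r/(1-\rho)$. Then (\ref{bal}) gives $\overline v\leq\rho\overline W+r<\overline W$, and hence $\overline\kappa+r\leq\rho\overline v+r<\overline W$. This contradicts (\ref{wait}).
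\end{proof}

\begin{Rem}
Under the seniority rule, the same bound holds for every $d$. This follows from Corollary \ref{C:soj} and the case $d=1$ of Theorem \ref{T:two}.
\end{Rem}

\section{Concluding remarks}

The shortest queue is not always the best queue to join. With FCFS servers and the seniority rule, however, joining the shortest sampled queue is never worse than random routing in the increasing convex order, whatever the exogenous arrivals and the i.i.d.\ service times. The proof does not couple the two systems. It shows that one satisfies as an inequality the recursion which the other satisfies as an equality.

Two questions remain open. The first is whether Theorem \ref{T:icx} holds without error under the random rule. The second is whether $d+1$ choices are always at least as good as $d\geq2$ choices. Our method does not decide the second question, since it gives an equality only for $d=1$.

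\end{document}
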